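\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mbf}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\CPS}{C_{\mathrm{PS}}}
\DeclareMathOperator{\vol}{vol}

\title{Uncertain Wiretap Channels with Feedback\\ and the Limits of Secure Estimation and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The rate-equivocation region is determined for every finite memoryless uncertain wiretap channel with noiseless output feedback. Decoding is error-free, and equivocation is measured by the least number of messages that an eavesdropper observation leaves possible. Neither degradedness nor independence of the two noises is assumed. The region is described by a weighted form of Shannon's zero-error feedback formula and one further single-letter bound. This yields the threshold of instability below which a linear system with bounded disturbances can be estimated over such a channel with bounded error, while the eavesdropper cannot exclude any trajectory. For every instability below the zero-error feedback capacity, the optimal growth rate of the eavesdropper's uncertainty volume is found as well. The same threshold governs secret stabilization of a fully actuated system, where no feedback link is needed. Estimators and controllers are assumed to be deterministic.
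\end{abstract}

\section{Introduction}

A data-rate theorem states how unstable a system may be if it is to be tracked or stabilized through a given channel. If the disturbances are nonstochastic and the error has to stay bounded, the relevant quantities are Shannon's zero-error capacities \cite{Sh}, as shown by Matveev and Savkin \cite{MS} and by Nair \cite{Nair}. Wiese et al.\ \cite{W16} added an eavesdropper to this problem and introduced the \textit{uncertain wiretap channel}. They proved that the eavesdropper's error can be driven to infinity if its observations always leave two messages possible and the main channel is fast enough.

An eavesdropper who has narrowed the state down to two values still knows a great deal. One would like to know how large its uncertainty can be made, and when it can be prevented from excluding anything at all. To this end, the journal version \cite{W19} of \cite{W16} introduces codes which leave at least $\gamma$ messages possible. It uses them to bound from below the volume of the eavesdropper's set of possible states. Neither the best trade-off between rate and $\gamma$ nor the best growth rate of the volume is determined there, even for a noiseless main channel. So the counterpart of the theorems of Wyner \cite{Wy} and of Csisz\'ar and K\"orner \cite{CK} is missing from that work.

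In this paper we determine both quantities for all finite memoryless channels, provided that the sender learns the receiver's past outputs. We allow an arbitrary coupling of the two noises, so the eavesdropper may also overhear the feedback through a memoryless channel. The feedback assumption costs nothing in two important cases. One is a deterministic main channel, for which our results hold in the original model of \cite{W16}. The other is control, where the outputs can be returned through the plant, as in \cite{MS,SM}. We thus obtain a data-rate theorem for stabilization with perfect secrecy over an arbitrary finite uncertain wiretap channel without a feedback link.

For stochastic wiretap channels with feedback, Ahlswede and Cai \cite{AC} and Ardestanizadeh et al.\ \cite{AFJK} found the secrecy capacity under degradedness assumptions. No general single-letter formula is known there. Acknowledgments have been used to hide the state of a stochastic system from an eavesdropper on a packet-dropping link in \cite{TGP}. Zero-error feedback coding for stabilization without secrecy is studied in \cite{SFN}.

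Our formula assigns an integer to every channel transition. It is a core number in the sense of graph theory \cite{Se,MB}, and the elimination procedure in the proof of \cite[Theorem 2]{W16} decides whether it is at least 2. We show that secrecy forces the product of these integers to be large along every run of a code. Conversely, up to one further bound, such a constraint on products can be turned into secrecy. Three known techniques enter the construction: list reduction \cite{Sh}, encryption of each block with a key drawn from the previous block's outputs \cite{AC}, and a virtual queue for enforcing an average constraint \cite{Ne}.

As in \cite{W16,W19}, secrecy concerns what is possible and not what is probable. We do not solve the estimation problem for noisy main channels without feedback, and we do not decide what happens exactly at the thresholds.

\textit{Outline:} Section 2 sets up channels and systems. Section 3 states the results and gives examples. All proofs are in Section 4.

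\section{Model}

\subsection{Uncertain Channels with Feedback}

Logarithms have base 2. Let $\mbf A,\mbf B,\mbf C$ be finite alphabets. An \textit{uncertain wiretap channel} $\mbf T$ assigns to each input $a\in\mbf A$ a nonempty set $\mbf T(a)\subset\mbf B\times\mbf C$. If $a$ is sent, an arbitrary pair $(b,c)\in\mbf T(a)$ occurs. The receiver obtains $b$, the eavesdropper obtains $c$, and the sender learns $b$ before the next channel use. The channels of \cite{W16} are those of the form $\mbf T(a)=\mbf T_B(a)\times\mbf T_C(a)$.

We call $c$ \textit{compatible} with $e=(a,b)$ if $(b,c)\in\mbf T(a)$. If such a $c$ exists, then $e$ is a \textit{transition}. The set of transitions is denoted by $\mbf E$. For $X\subset\mbf A$, let $\mbf E_X$ be the set of transitions with input in $X$.

A \textit{strategy} of length $n$ consists of maps $f_t:\mbf B^{t-1}\to\mbf A$ for $1\leq t\leq n$. A \textit{run} of the strategy is a sequence $e_1^n$ of transitions $e_t=(a_t,b_t)$ with $a_t=f_t(b_1^{t-1})$. Its \textit{receiver word} is $b_1^n$. An eavesdropper word $c_1^n$ is compatible with the run if each $c_t$ is compatible with $e_t$. Two strategies are \textit{distinguishable} if no receiver word occurs for both.

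Throughout the paper we assume that
\begin{equation}\label{eq:bit}
\text{there are two inputs without a common receiver output.}
\end{equation}
These inputs carry one bit per channel use without error. If \eqref{eq:bit} fails, no two strategies are distinguishable and nothing can be transmitted.

A \textit{code} of length $n$ assigns to each message $m\in\{1,\ldots,M\}$ a nonempty set $\mbf F(m)$ of strategies of length $n$, such that strategies of different messages are distinguishable. The sender may use any element of $\mbf F(m)$. An eavesdropper word is compatible with $m$ if it is compatible with a run of such an element. Following \cite{W19}, we speak of an \textit{$(n,M,\gamma)$-code} if every word that is compatible with one message is compatible with at least $\gamma$ messages. The criterion of \cite{W16} is $\gamma=2$. If $\gamma=M$, the code is \textit{perfectly secret}.

A pair $(R,\Gamma)$ with $0\leq\Gamma\leq R$ is \textit{achievable} if for every $\varepsilon>0$ there is an $(n,M,\gamma)$-code with $M\geq2^{n(R-\varepsilon)}$ and $\gamma\geq2^{n(\Gamma-\varepsilon)}$. The \textit{perfect secrecy capacity} $\CPS$ is the supremum of $(\log M)/n$ over all perfectly secret codes.

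\subsection{The Unstable Dynamical System}

Let $\Lambda$ be a real $p\times p$ matrix and consider
\begin{equation}\label{eq:sys}
x(t+1)=\Lambda x(t)+w(t),\qquad x(0)=0.
\end{equation}
The disturbances $w(t)$ are arbitrary elements of a bounded set $W\subset\mbb R^p$ which contains a neighborhood of 0. With the eigenvalues $\lambda_i$ of $\Lambda$ counted by multiplicity, we assume
\[
h:=\sum_{\lvert\lambda_i\rvert>1}\log\lvert\lambda_i\rvert>0.
\]
For the scalar system of \cite{W16}, $h=\log\lambda$. The channel is used once at each time $t\geq0$.

A \textit{sensor rule} determines each input $a_t$ from $x(0),\ldots,x(t)$ and $b_0^{t-1}$. A \textit{transmission scheme} consists of a nonempty set of sensor rules, any of which may be used, and of an estimator which determines $\hat x(t)$ from $b_0^{t-1}$. The scheme is \textit{reliable} if $\lVert x(t)-\hat x(t)\rVert$ is bounded uniformly over time, disturbances, sensor rules and channel outputs. It is \textit{perfectly secret} if every eavesdropper sequence which can occur at all can occur under every disturbance sequence.

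For each possible $c_0^{t-1}$, consider the set of states $x(t)$ which can occur together with it. Let $V(t)$ be the smallest outer Lebesgue measure of these sets. This is the quantity behind the v-security of \cite{W19}.

In the control problem, \eqref{eq:sys} is replaced by the fully actuated system
\begin{equation}\label{eq:ctrl}
x(t+1)=\Lambda x(t)+u(t)+w(t),\qquad x(0)=0.
\end{equation}
Here there is \textit{no} feedback link: a sensor rule determines $a_t$ from $x(0),\ldots,x(t)$ alone. The controller determines $u(t)\in\mbb R^p$ from $b_0^t$. Such a scheme is \textit{stabilizing} if $x(t)$ is uniformly bounded. Perfect secrecy again means that the eavesdropper cannot exclude any disturbance sequence.

\section{Results}

\subsection{Main Results}

For a nonempty set $S\subset\mbf E$ and $c\in\mbf C$, let $N(S,c)$ be the set of receiver outputs of those transitions in $S$ which are compatible with $c$. The \textit{ambiguity} of $S$ is
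\[
\mu(S):=\min\{\lvert N(S,c)\rvert:N(S,c)\neq\varnothing\}.
\]
We define
\[
d(e):=\max_{S\subset\mbf E:\;e\in S}\mu(S),\qquad D:=\max_{\varnothing\neq X\subset\mbf A}\mu(\mbf E_X).
\]
These are integers between 1 and $\lvert\mbf B\rvert$. A greedy procedure finds them in polynomial time, see Subsection \ref{ss:prelim}. For $s\geq0$ define $\rho(s)$ by the linear program
\begin{equation}\label{eq:rho}
\frac1{\rho(s)}:=\min_P\,\max_{b\in\mbf B}\sum_{a:\,(a,b)\in\mbf E}P(a)\,d(a,b)^{-s},
\end{equation}
where $P$ ranges over the probability distributions on $\mbf A$. The function $\rho$ is nondecreasing, and $\log\rho(0)$ is Shannon's zero-error feedback capacity of the main channel.

\begin{theorem}\label{thm:region}
Under \eqref{eq:bit}, a pair $(R,\Gamma)$ with $0\leq\Gamma\leq R$ is achievable with feedback if and only if
\begin{equation}\label{eq:region}
\Gamma\leq\log D\qquad\text{and}\qquad R+s\Gamma\leq\log\rho(s)\quad\text{for all }s\geq0.
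\end{equation}
Every $(n,M,\gamma)$-code satisfies $\gamma\leq D^n$ and $M\gamma^s\leq\rho(s)^n$ for all $s\geq0$. Moreover,
\begin{equation}\label{eq:cps}
\CPS=\min\left\{\log D,\;\inf_{s\geq0}\frac{\log\rho(s)}{1+s}\right\}.
\end{equation}
\end{theorem}

Thus the largest equivocation rate at a rate $R\leq\log\rho(0)$ is the concave function
\[
\Gamma^*(R):=\min\left\{R,\;\log D,\;\inf_{s>0}\frac{\log\rho(s)-R}{s}\right\}.
\]
Two constants appear because the sender chooses inputs and not transitions. The number $d(e)$ is the ambiguity gained when $e$ has occurred, and $D$ is the ambiguity per step which the sender can guarantee in advance.

\begin{theorem}\label{thm:est}
Consider \eqref{eq:sys} and a channel with feedback satisfying \eqref{eq:bit}.
\begin{enumerate}[label=(\alph*)]
\item A reliable and perfectly secret scheme exists if $h<\CPS$. None exists if $h>\CPS$.
\item If $h<\log\rho(0)$, then
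\[
\sup_{\text{reliable schemes}}\;\liminf_{t\to\infty}\frac{\log V(t)}t=\Gamma^*(h),
\]
and the same holds with the limit superior. If $h>\log\rho(0)$, no scheme is reliable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ctrl}
Consider \eqref{eq:ctrl} and a channel satisfying \eqref{eq:bit}, without a feedback link. A stabilizing and perfectly secret scheme exists if $h$ is smaller than the right-hand side of \eqref{eq:cps}. None exists if $h$ is larger.
\end{theorem}

The estimator and the controller are deterministic, like the decoders of \cite{W16}. A limited amount of private uncertainty on their side is covered as well. Suppose that in every step the receiver makes one of $K$ arbitrary choices, which is hidden from the eavesdropper and included in the feedback. Regarding this choice as a part of $b$ multiplies $d$ and $D$ by $K$, and $\rho(s)$ by $K^s$.

\subsection{Uncertain Wiretap Channels}

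We first return to the criterion $\gamma=2$.

\begin{cor}\label{cor:weak}
If $D=1$, there is no code with $\gamma\geq2$. If $D\geq2$, the supremum of the rates of such codes is $\log\rho(0)$, and $\CPS\geq1/2$.
\end{cor}

\begin{cor}\label{cor:det}
Suppose that the receiver's output is a function of the input. Then Theorems \ref{thm:region} and \ref{thm:est} and Corollary \ref{cor:weak} hold without feedback. With $d_b:=\max\{d(a,b):(a,b)\in\mbf E\}$ for each possible output $b$,
\[
\rho(s)=\sum_bd_b^{\,s}\qquad\text{and}\qquad\CPS=\log D.
\]
\end{cor}

For an injective main channel, these corollaries contain \cite[Theorem 2]{W16}.

\begin{example}
In \cite[Example 2]{W16} the main channel is deterministic with three outputs, and $d\equiv2$. Hence $\Gamma^*(R)=\min\{R,1\}$ for $R\leq\log3$. Without feedback, a scalar system can be estimated with perfect secrecy if $\lambda<2$. For $2<\lambda<3$, the best growth rate of $V(t)$ is one bit per step.
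\end{example}

\begin{example}\label{ex:key}
Let $\mbf T(0)=\{(0,0)\}$ and $\mbf T(1)=\{(1,1),(2,1)\}$. The eavesdropper sees the input, so no secrecy is possible with codes that do not use feedback. We have $d(0,0)=1$ and $d(1,1)=d(1,2)=D=2$. With the binary entropy function $H$,
\[
\log\rho(s)=\log(1+2^s)=\max_{0\leq q\leq1}\,(H(q)+sq).
\]
So $(R,\Gamma)$ is achievable if and only if $R\leq H(q)$ and $\Gamma\leq q$ for some $q$, and $\CPS\approx0.773$ is the positive solution of $H(q)=q$. A scalar plant can be stabilized for $\lambda<2$. The critical pole for doing so with perfect secrecy is approximately $1.709$.
\end{example}

\begin{example}
Let $\mbf T(0)=\{(0,0)\}$ and $\mbf T(1)=\{(1,0),(2,1)\}$. Now $d(0,0)=d(1,1)=2$ and $d(1,2)=1$. The main channel and the function $\rho$ are those of Example \ref{ex:key}. However, $D=1$ and so $\CPS=0$. Thus the first condition in \eqref{eq:region} cannot be dropped. The product channel with the same two marginals has $d\equiv D=2$ and $\CPS=1$, so with feedback the coupling of the noises matters.
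\end{example}

\section{Proofs}

Subsections \ref{ss:prelim}--\ref{ss:codes} prove Theorem \ref{thm:region}. Theorems \ref{thm:est} and \ref{thm:ctrl} are derived in Subsections \ref{ss:est} and \ref{ss:ctrl}, and the corollaries in Subsection \ref{ss:cor}.

\subsection{Proof of Theorem \ref{thm:region}: Preliminaries}\label{ss:prelim}

Put $S_1:=\mbf E$. As long as $S_j\neq\varnothing$, choose $c^{(j)}$ with $\lvert N(S_j,c^{(j)})\rvert=\mu(S_j)$. Give \textit{level} $j$ to all transitions in $S_j$ which are compatible with $c^{(j)}$, and remove them to obtain $S_{j+1}$. Every transition receives a level. Every transition compatible with $c^{(j)}$ has level at most $j$.

\begin{lem}\label{lem:peel}
\begin{enumerate}[label=(\alph*)]
\item If $e$ has level $j$, then $d(e)=\max_{i\leq j}\mu(S_i)$. In particular, $d$ is a nondecreasing function of the level.
\item If $c$ is compatible with $e$, then there are $d(e)$ transitions $e'$ with distinct receiver outputs which are compatible with $c$ and satisfy $d(e')\geq d(e)$.
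\end{enumerate}
\end{lem}

\begin{proof}
(a) For $i\leq j$ we have $e\in S_i$, so $d(e)\geq\mu(S_i)$. Conversely, let $e\in S$ and let $i\leq j$ be the least level occurring in $S$. Then $S\subset S_i$ and $N(S,c^{(i)})\neq\varnothing$. Hence $\mu(S)\leq\lvert N(S_i,c^{(i)})\rvert=\mu(S_i)$.

(b) Choose $S\ni e$ with $\mu(S)=d(e)$. Every $e'\in S$ has $d(e')\geq d(e)$. The set $N(S,c)$ is nonempty and therefore has at least $d(e)$ elements.
\end{proof}

If each step instead removes all inputs which can produce $c^{(j)}$, the argument for (a) shows that the largest ambiguity encountered is $D$.

We fix a set $X^*\subset\mbf A$ with $\mu(\mbf E_{X^*})=D$. Note that $d(e)\geq D$ for all $e\in\mbf E_{X^*}$. The \textit{weight} of a sequence of transitions is
\[
\omega(e_1^t):=\prod_{i=1}^td(e_i),
\]
and the empty sequence has weight 1.

Let $\mc S$ be a nonempty set of strategies of length $n$. By runs of $\mc S$ we mean runs of its elements. For each eavesdropper word, count the distinct receiver words of the runs of $\mc S$ which are compatible with it. We denote the smallest nonzero count by $\gamma(\mc S)$.

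\subsection{Proof of Theorem \ref{thm:region}: Converse}

\begin{lem}\label{lem:conv}
For every nonempty set $\mc S$ of strategies of length $n$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\gamma(\mc S)\leq D^n$.
\item Every run of $\mc S$ has weight at least $\gamma(\mc S)$.
\item If $\mc S$ contains $M$ pairwise distinguishable strategies, then $M\gamma(\mc S)^s\leq\rho(s)^n$ for all $s\geq0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We choose $c_1^n$ letter by letter. Suppose that the set of length-$t$ prefixes of runs compatible with $c_1^t$ is nonempty and yields at most $D^t$ receiver words. Let $X$ be the set of inputs which follow one of these prefixes in some run. Choose $c_{t+1}$ with $1\leq\lvert N(\mbf E_X,c_{t+1})\rvert\leq D$. If an input follows a prefix in some run, then so does every transition with this input. Hence some prefix of length $t+1$ is compatible with $c_1^{t+1}$. The number of receiver words has grown by a factor of at most $D$.

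(b) Among the runs of least weight, choose a run $e_1^n$ with the least sum of levels. Let $j_t$ be the level of $e_t$ and put $c_t:=c^{(j_t)}$. This word is compatible with $e_1^n$. If it is compatible with a run $\tilde e_1^n$, then each $\tilde e_t$ has level at most $j_t$. By Lemma \ref{lem:peel}(a), $\tilde e_1^n$ also has least weight. By the choice of $e_1^n$, each $\tilde e_t$ then has level exactly $j_t$. So its receiver output lies in $N(S_{j_t},c^{(j_t)})$, and
\[
\gamma(\mc S)\leq\prod_{t=1}^n\mu(S_{j_t})\leq\omega(e_1^n).
\]

(c) We use a weighted form of Shannon's adversary. Given $b_1^t$, call one of the $M$ strategies \textit{alive} if it has a run whose receiver word begins with $b_1^t$. The first $t$ transitions of such a run are unique. Let $\Phi_t$ be the sum of $\omega^{-s}$ over these prefixes, with one term for each alive strategy. Thus $\Phi_0=M$.

Let $P(a)$ be the fraction of $\Phi_t$ due to strategies whose next input is $a$. Then
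\[
\Phi_{t+1}=\Phi_t\sum_{a:\,(a,b_{t+1})\in\mbf E}P(a)\,d(a,b_{t+1})^{-s}.
\]
By \eqref{eq:rho} we can choose $b_{t+1}$ with $\Phi_{t+1}\geq\Phi_t/\rho(s)$. At time $n$ at most one strategy is alive, so (b) gives $M\rho(s)^{-n}\leq\Phi_n\leq\gamma(\mc S)^{-s}$.
\end{proof}

For an $(n,M,\gamma)$-code put $\mc S:=\bigcup_m\mbf F(m)$. Different messages have different receiver words, so $\gamma(\mc S)\geq\gamma$. Lemma \ref{lem:conv} now gives the bounds at finite length, the necessity of \eqref{eq:region}, and the inequality ``$\leq$'' in \eqref{eq:cps}.

\subsection{Proof of Theorem \ref{thm:region}: Codes}\label{ss:codes}

We first construct a code all of whose runs have large weight, without regard to secrecy. Since the noise influences the weight, the sender adapts the parameter $s$ to the weight collected so far.

\begin{lem}\label{lem:weight}
Let $R>0$ and $\Gamma\geq0$ satisfy \eqref{eq:region}, and let $\varepsilon>0$. For all large $n$ there are at least $2^{n(R-\varepsilon)}$ pairwise distinguishable strategies of length $n$ whose runs all satisfy
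\begin{equation}\label{eq:prefix}
\log\omega(e_1^t)\geq t\Gamma-\varepsilon n\qquad(0\leq t\leq n).
\end{equation}
\end{lem}

\begin{proof}
Put $\ell':=\lceil\lvert\mbf B\rvert\log(\ell+1)\rceil$, where the integer $\ell$ is so large that
\[
\ell R>1,\qquad\frac{\ell R-1}{\ell+\ell'}>R-\varepsilon,\qquad\frac{\ell'\,\Gamma}{\ell+\ell'}<\varepsilon.
\]
Let $K$ be the largest integer with $K(\ell+\ell')+\lceil\log(1+K\lvert\mbf A\rvert^\ell)\rceil\leq n$, and put $M:=\lfloor2^{K(\ell R-1)}\rfloor$. Then $M\geq2^{n(R-\varepsilon)}$ for large $n$. Let $G:=\ell\log\lvert\mbf B\rvert$.

Transmission proceeds in rounds $k=0,1,\ldots$ Before round $k$, both parties know a list $\mc L_k$ containing the message and a number $\Delta_k\geq0$. Initially $\mc L_0=\{1,\ldots,M\}$ and $\Delta_0=0$. Round $k$ consists of three steps.
\begin{enumerate}
\item Let $P$ attain the minimum in \eqref{eq:rho} for $s_k:=2\Delta_k/G^2$. By a fixed rule, assign a word in $\mbf A^\ell$ to each message in $\mc L_k$, such that each word $a_1^\ell$ is used at most $\lvert\mc L_k\rvert\prod_iP(a_i)+1$ times. The sender transmits the word of its message.
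\item Through the feedback, the sender knows the weight $2^{\sigma_k}$ of these $\ell$ transitions. It has at most $(\ell+1)^{\lvert\mbf B\rvert}$ possible values. The sender announces it in $\ell'$ channel uses by means of \eqref{eq:bit}.
\item The list $\mc L_{k+1}$ consists of the messages in $\mc L_k$ whose words can produce the $\ell$ received symbols, with the announced weight. Put $g_k:=\ell\Gamma-\sigma_k$ and $\Delta_{k+1}:=\max\{0,\Delta_k+g_k\}$.
\end{enumerate}

Let $b_1^\ell$ be the symbols received in step 1. By \eqref{eq:rho}, the sum of $\prod_iP(a_i)d(a_i,b_i)^{-s_k}$ over all words $a_1^\ell$ which can produce $b_1^\ell$ is at most $\rho(s_k)^{-\ell}$. By \eqref{eq:region}, those with the announced weight thus have total probability at most
\[
2^{s_k\sigma_k}\rho(s_k)^{-\ell}\leq2^{-(\ell R+s_kg_k)}.
\]
Put $\iota_k:=\max\{0,\ell R+s_kg_k\}$ and $I_k:=\sum_{j<k}\iota_j$. We obtain $\lvert\mc L_{k+1}\rvert\leq2^{-\iota_k}\lvert\mc L_k\rvert+\lvert\mbf A\rvert^\ell$, and hence
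\begin{equation}\label{eq:list}
\lvert\mc L_k\rvert\leq M2^{-I_k}+k\lvert\mbf A\rvert^\ell.
\end{equation}

Both $\ell\Gamma$ and $\sigma_k$ lie in $[0,G]$. Therefore $\Delta_{k+1}^2\leq\Delta_k^2+2\Delta_kg_k+G^2$, which means $s_kg_k\geq(\Delta_{k+1}^2-\Delta_k^2)/G^2-1$. Summation gives
\begin{equation}\label{eq:drift}
I_k\geq k(\ell R-1)+(\Delta_k/G)^2.
\end{equation}

The parties stop at the first $k$ with $I_k\geq K(\ell R-1)$. By \eqref{eq:drift}, this happens after at most $K$ rounds. By \eqref{eq:list}, the list then has at most $1+K\lvert\mbf A\rvert^\ell$ elements. The sender transmits the position of its message in this list using \eqref{eq:bit}, and fills the remaining time with an input from $X^*$. So the $M$ strategies are pairwise distinguishable.

It remains to bound $t\Gamma-\log\omega(e_1^t)$. Before the stop, \eqref{eq:drift} gives $\Delta_k\leq G\sqrt{K\ell R}$, and the last round increases $\Delta_k$ by at most $G$. Since $\sum_{j<k}g_j\leq\Delta_k$, the symbols sent in step 1 contribute at most $O(\sqrt n)$, including those of an unfinished round. The announcements contribute at most $K\ell'\Gamma\leq n\ell'\Gamma/(\ell+\ell')$, and the final position at most $O(\log n)$. The filling contributes nothing positive, because $d\geq D\geq2^\Gamma$ on $\mbf E_{X^*}$. The total is at most $\varepsilon n$ for large $n$.
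\end{proof}

The next step is to embed these strategies in a set with large $\gamma(\mc S)$. The added strategies produce new eavesdropper words, and these must be ambiguous too. We therefore allow arbitrary inputs only as long as a retreat to $X^*$ would still reach the target.

Let $0<\gamma_0\leq D^{n-1}$. For $0\leq t<n$, call a sequence $e_1^t$ \textit{rich} if
\[
\omega(e_1^i)\,D^{n-i-1}\geq\gamma_0\qquad\text{for all }0\leq i\leq t.
\]
The empty sequence is rich. Call $e_1^n$ \textit{admissible} if $e_{t+1}\in\mbf E_{X^*}$ whenever $e_1^t$ is not rich. Let $\mc S^*$ be the set of strategies of length $n$ all of whose runs are admissible.

\begin{lem}\label{lem:closed}
$\gamma(\mc S^*)\geq\gamma_0$.
\end{lem}

\begin{proof}
Every admissible sequence is a run of $\mc S^*$. Indeed, take the strategy which follows the sequence and uses an input from $X^*$ once the outputs have deviated from it.

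Let $c_1^n$ be compatible with an admissible sequence $e_1^n$. Let $\tau\leq n$ be the largest index such that $e_1^{\tau-1}$ is rich. We modify $e_1^n$ as follows.
\begin{itemize}
\item For $t<\tau$, replace $e_t$ by any of the $d(e_t)$ transitions which Lemma \ref{lem:peel}(b) provides for $c_t$.
\item Keep $e_\tau$.
\item For $t>\tau$ we have $e_t\in\mbf E_{X^*}$. So $\mbf E_{X^*}$ contains $D$ transitions with distinct receiver outputs which are compatible with $c_t$. Replace $e_t$ by any of them.
\end{itemize}
No prefix of length less than $\tau$ loses weight, so these prefixes remain rich. All inputs after time $\tau$ lie in $X^*$. Hence all modified sequences are admissible. They are compatible with $c_1^n$ and have $\omega(e_1^{\tau-1})D^{n-\tau}\geq\gamma_0$ distinct receiver words.
\end{proof}

The strategies in $\mc S^*$ are far from distinguishable. We will use all of them to represent a single ciphertext, which costs one flag bit per block. Call a message of a code \textit{universal} if it is compatible with every eavesdropper word that the code can produce.

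\begin{lem}\label{lem:code}
Let $0<\Gamma\leq R$ satisfy \eqref{eq:region}, and let $\delta>0$. There are codes of arbitrarily large length $N$ with at least $2^{N(R-\delta)}$ messages, of which at least $2^{N(\Gamma-\delta)}$ are universal.
\end{lem}

\begin{proof}
Fix $0<\varepsilon<\min\{\Gamma,\delta\}/3$ and a large $n$. Put
\[
r:=\lfloor n(R-\varepsilon)\rfloor,\qquad g:=\lfloor n(\Gamma-2\varepsilon)\rfloor\leq r,\qquad\gamma_0:=2^{(n-1)\Gamma-\varepsilon n}\leq D^{n-1}.
\]
Lemma \ref{lem:weight} provides pairwise distinguishable strategies $f^v$, $v\in\{0,1\}^r$. By \eqref{eq:prefix} and $D\geq2^\Gamma$, all proper prefixes of their runs are rich. So they belong to $\mc S^*$.

For an eavesdropper word $z$, let $Y(z)$ be the set of receiver words of the runs of $\mc S^*$ compatible with $z$. We claim that some map
\[
\chi:\mbf B^n\to\{0,1\}^g\times\{0,1\}
\]
is surjective on every nonempty $Y(z)$. By Lemma \ref{lem:closed}, a uniformly random map fails with probability at most $\lvert\mbf C\rvert^n2^{g+1}\exp(-\gamma_02^{-g-1})$. This is less than 1 for large $n$, since $\gamma_02^{-g}\geq2^{\varepsilon n-\Gamma}$.

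A message is a tuple $(m_1,\ldots,m_J)$ of elements of $\{0,1\}^r$. It is sent in blocks $0,\ldots,J$ of length $n$. Write $(k_j,k_j')$ for the value of $\chi$ on the receiver word of block $j$. Both parties know this value at the end of the block. In block 0 the sender uses any strategy from $\mc S^*$. For $1\leq j\leq J$ it forms the ciphertext
\[
v_j:=m_j\oplus(k_{j-1},0,\ldots,0).
\]
If $v_j\neq0$, it uses $f^{v_j}$ in block $j$ and sets $\phi_j:=1$. If $v_j=0$, it uses any strategy from $\mc S^*$ and sets $\phi_j:=0$. After block $j$, it sends the bit $\beta_j:=\phi_j\oplus k'_{j-1}$ in one extra channel use by means of \eqref{eq:bit}.

The receiver recovers $\phi_j$ from $\beta_j$ and $k_{j-1}'$. If $\phi_j=0$, then $v_j=0$. Otherwise $v_j$ is determined by the receiver word of block $j$. So every $m_j$ is decoded without error.

We show that a message is universal if it has the form $m_j=(u_j,0,\ldots,0)$ with $u_j\in\{0,1\}^g$ for all $j$. Consider any transmission of any message. Let $z_0,\ldots,z_J$ be the eavesdropper's words in the blocks and let $\beta_1,\ldots,\beta_J$ be the extra bits. Only strategies from $\mc S^*$ were used, so every $Y(z_j)$ is nonempty. For $j<J$, choose a run of $\mc S^*$ which is compatible with $z_j$ and on whose receiver word $\chi$ has the value $(u_{j+1},\beta_{j+1})$. For $j=J$, choose any run of $\mc S^*$ compatible with $z_J$.

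With these runs, the message $(m_1,\ldots,m_J)$ has $v_j=0$ and $\phi_j=0$ for all $j$. So the runs are permitted for this message, and the extra bits are again $\beta_1,\ldots,\beta_J$. The extra channel uses can therefore have the same outputs as before, and the eavesdropper's whole observation is reproduced.

The code has length $N=n+J(n+1)$, with $2^{Jr}$ messages and at least $2^{Jg}$ universal ones. This proves the lemma for large $n$ and $J$.
\end{proof}

A code with $\gamma$ universal messages is an $(N,M,\gamma)$-code. So \eqref{eq:region} is sufficient if $\Gamma>0$. If $\Gamma=0<R$, use Lemma \ref{lem:weight}. The case $R=0$ is trivial. Finally, let $C$ be the right-hand side of \eqref{eq:cps} and suppose $C>0$. Apply Lemma \ref{lem:code} with $R=\Gamma=C$ and discard all messages which are not universal. The remaining code is perfectly secret, so $\CPS\geq C$. This completes the proof of Theorem \ref{thm:region}.

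\subsection{Proof of Theorem \ref{thm:est}}\label{ss:est}

Write $\mbb R^p=U\oplus U'$, where both subspaces are $\Lambda$-invariant and $U$ belongs to the eigenvalues of modulus greater than 1. Choose a norm on $\mbb R^p$ such that $\lVert(\Lambda|_U)^{-1}\rVert=:\theta<1$. Let $\mc B(r)$ be its closed ball of radius $r$ around 0. Fix $0<\eta\leq1/8$ such that $W$ contains $\mc B(\eta)$ and $\Lambda\mc B(\eta)$. The set of possible states at time $n$ is $W_n:=\sum_{i<n}\Lambda^iW$, and it contains
\[
Z_n:=\Lambda^n(\mc B(\eta)\cap U).
\]
We need two standard volume estimates.
\begin{enumerate}[label=(V\arabic*)]
\item For each $\delta>0$ there is $\alpha>0$ such that every $Z_n$ contains at least $\alpha2^{nh}$ points, including 0, whose mutual distances exceed $\delta$. Indeed, the $\delta$-balls around a maximal such set cover $Z_n$, and the volume of $Z_n$ in $U$ is proportional to $2^{nh}$.
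\item The set $\Lambda^n\mc B(1)+W_n+\mc B(1)$ has outer measure at most $2^{nh+o(n)}$. Indeed, its component in the real generalized eigenspace of an eigenvalue $\lambda$ is bounded by a polynomial in $n$ times $\max\{1,\lvert\lambda\rvert\}^n$.
\end{enumerate}

\textit{Converse.} Consider a reliable scheme with error at most $\kappa$. Each pair of a sensor rule and a disturbance sequence defines a strategy for the first $t$ channel uses. Let $\mc S_t$ be the set of these strategies and put $\gamma_t:=\gamma(\mc S_t)$.

Disturbance sequences whose states at time $t$ are more than $2\kappa$ apart give distinguishable strategies. By (V1) and Lemma \ref{lem:conv},
\begin{equation}\label{eq:estconv}
\gamma_t\leq D^t,\qquad\alpha2^{th}\gamma_t^{\,s}\leq\rho(s)^t\quad(s\geq0).
\end{equation}
The case $s=0$ gives $h\leq\log\rho(0)$.

Some eavesdropper word leaves only $\gamma_t$ receiver words possible, and each of these confines $x(t)$ to a ball of radius $\kappa$. Thus $V(t)\leq\gamma_t\vol\mc B(\kappa)$. Also $V(t)\leq2^{th+o(t)}$ by (V2). Together with \eqref{eq:estconv}, this gives $\limsup_t(\log V(t))/t\leq\Gamma^*(h)$.

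If the scheme is perfectly secret, every possible eavesdropper word can occur with each of the separated states from (V1). Then $\gamma_t\geq\alpha2^{th}$, and \eqref{eq:estconv} gives $h\leq\CPS$.

\textit{Transmission schemes.} Let $h<\log\rho(0)$ and let $n$ be large. Let $\mc Q$ be a maximal subset of $\Lambda^n\mc B(1)+W_n$ which contains 0 and has mutual distances greater than 1. By (V2), $\lvert\mc Q\rvert\leq2^{nh+o(n)}$ for every such set.

Put $q_0=\bar x_0=0$. For $k\geq1$, let $q_k$ be a point of $\mc Q$ nearest to $x(kn)-\Lambda^n\bar x_{k-1}$, and put
\[
\bar x_k:=\Lambda^n\bar x_{k-1}+q_k.
\]
By induction and the maximality of $\mc Q$, we have $\lVert x(kn)-\bar x_k\rVert\leq1$.

Identify $\mc Q$ with a set of messages of a code of length $n$. Such a code exists by Lemma \ref{lem:weight}. The sensor sends $q_k$ at times $kn,\ldots,kn+n-1$, choosing a strategy from $\mbf F(q_k)$ freely in each block. The estimator puts $\hat x(t):=\Lambda^{t-kn}\bar x_k$ for $(k+1)n\leq t<(k+2)n$, and $\hat x(t):=0$ for $t<n$. This scheme is reliable.

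If $h<\CPS$, Lemma \ref{lem:code} allows us to identify all of $\mc Q$ with universal messages. Then every possible eavesdropper sequence can occur with every sequence $(q_k)$, and the scheme is perfectly secret. This proves (a).

For (b), note that $V(t)\geq\vol\mc B(\eta)$ for $t\geq1$, because $w(t-1)$ has no influence on $c_0^{t-1}$. This settles the case $\Gamma^*(h)=0$.

Otherwise let $0<\Gamma<\Gamma^*(h)$. The concave function $\Gamma^*$ is continuous at $h$, so $\Gamma<\Gamma^*(R)$ for some $R\in(h,\log\rho(0))$. Since $\Gamma<h$, (V1) gives for large $n$ a set $\mc D\subset Z_n$ of $\lfloor2^{n\Gamma}\rfloor$ points, including 0, with mutual distances greater than 1. Choose $\mc Q\supset\mc D$. By Lemma \ref{lem:code}, for a suitable large $n$ we can identify $\mc Q$ with messages in such a way that all points of $\mc D$ are universal. We may assume $\theta^n\leq1/2$.

Since $\mc D\subset W_n$, every sequence $q_1,\ldots,q_k\in\mc D$ is produced by a path with $x(jn)=\bar x_j$ for all $j\leq k$. Suppose that two such sequences first differ at index $j$, and let $\delta_i\in U$ be their difference at index $i$. Their final states differ by
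\[
\Lambda^{n(k-j)}\Bigl(\delta_j+\sum_{i=1}^{k-j}(\Lambda|_U)^{-ni}\delta_{j+i}\Bigr).
\]
We have $\lVert\delta_j\rVert>1$ and $\lVert(\Lambda|_U)^{-n}\delta_{j+i}\rVert\leq2\eta$. So the sum has norm at most $2\eta/(1-\theta^n)\leq1/2$. As $\Lambda$ expands $U$, the final states are more than $1/2$ apart.

Now let $kn<t\leq(k+1)n$. Continue each of these paths with zero disturbances, except for an arbitrary $w(t-1)\in\mc B(\eta)$. The resulting states $x(t)$ fill $\lvert\mc D\rvert^k$ disjoint balls of radius $\eta$. All of them can occur with every possible $c_0^{t-1}$, because $q_0,\ldots,q_k$ are universal. Thus
\[
V(t)\geq\lvert\mc D\rvert^k\vol\mc B(\eta).
\]
Hence $\liminf_t(\log V(t))/t\geq(\log\lvert\mc D\rvert)/n$, which can be made arbitrarily close to $\Gamma^*(h)$. This proves Theorem \ref{thm:est}.

\subsection{Proof of Theorem \ref{thm:ctrl}}\label{ss:ctrl}

Write the state of \eqref{eq:ctrl} as $x(t)=x^\circ(t)+v(t)$. Here $x^\circ$ solves \eqref{eq:sys}, and $v(t+1)=\Lambda v(t)+u(t)$ with $v(0)=0$. Note that $v(t)$ is a function of $b_0^{t-1}$.

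Suppose that a stabilizing and perfectly secret scheme is given. Its channel inputs are functions of $x^\circ(0),\ldots,x^\circ(t)$ and $b_0^{t-1}$. With $\hat x(t):=-v(t)$, it is a reliable and perfectly secret transmission scheme for $x^\circ$. So $h\leq\CPS$ by Theorem \ref{thm:est}.

Conversely, let $h<\CPS$ and take a reliable and perfectly secret transmission scheme for $x^\circ$. We return the outputs through the plant, as in \cite{MS,SM}. Identify $\mbf B$ with $\{0,\ldots,\lvert\mbf B\rvert-1\}$, and let $L$ exceed the diameter of $W$ in the maximum norm. At time $t$ the controller knows $v(t)$ and $\hat x(t+1)$. It chooses $u(t)$ as a point of
\[
L\bigl((b_t,0,\ldots,0)+\lvert\mbf B\rvert\,\mbb Z^p\bigr)
\]
nearest to $-\Lambda v(t)-\hat x(t+1)$. Then $v(t+1)+\hat x(t+1)$ is uniformly bounded.

At time $t+1$ the sensor knows $x(t+1)-\Lambda x(t)=u(t)+w(t)$. Since $u(t)\in L\mbb Z^p$, this determines $u(t)$, and hence also $b_t$ and $w(t)$. So the sensor can carry out the transmission scheme for $x^\circ$. The state $x=(x^\circ-\hat x)+(\hat x+v)$ is uniformly bounded. For each disturbance sequence, the possible eavesdropper sequences are those of the transmission scheme. This proves Theorem \ref{thm:ctrl}.

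\subsection{Proofs of Corollaries \ref{cor:weak} and \ref{cor:det}}\label{ss:cor}

The case $D=1$ and the upper bound $\log\rho(0)$ are contained in Theorem \ref{thm:region}. Let $D\geq2$. By \eqref{eq:bit}, $\rho(s)\geq\rho(0)\geq2$. A distribution concentrated on $X^*$ shows $\rho(s)\geq D^s\geq2^s$. Hence $\log\rho(s)\geq(1+s)/2$ and $\CPS\geq1/2$. The achievable pairs form a convex set which contains $(1/2,1/2)$ and $(\log\rho(0),0)$. So rates arbitrarily close to $\log\rho(0)$ are achievable with $\Gamma>0$. This proves Corollary \ref{cor:weak}.

If $b$ is a function of $a$, the sender can compute the feedback itself. In \eqref{eq:rho}, it is optimal to use for each $b$ only an input with $d(a,b)=d_b$, and to give it a probability proportional to $d_b^{\,s}$. So $\rho(s)=\sum_bd_b^{\,s}$. The inputs in $X^*$ produce at least $D$ outputs, each with $d_b\geq D$. Therefore $\rho(s)\geq D^{1+s}$, and \eqref{eq:cps} gives $\CPS=\log D$. This proves Corollary \ref{cor:det}.

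\end{document}
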